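# A Short Proof of the Error Bounds for the Deterministic Linear Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the error theorem of Taghvaei and Mehta for the deterministic linear feedback particle filter (FPF). The setting is a detectable and stabilizable linear Gaussian model, with $N$ particles drawn independently from the prior and an invertible initial sample covariance. The theorem asserts that the empirical mean and covariance approach those of the Kalman filter exponentially fast, with mean-squared error of order $1/N$. A short proof is given, based on a comparison with the Kalman filter started from zero covariance. It does not invoke a filter stability theorem, and one argument yields both the vector case and the explicit scalar constants (the latter for $N\ge3$). It is also shown that, at the limiting exponential rate, the constants can be chosen independent of time exactly when the slowest closed-loop eigenvalues are semisimple.

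## I. Introduction

Controlled interacting particle systems approximate a filtering distribution by steering equally weighted particles with feedback. The feedback particle filter (FPF) [3] is one such system. For linear Gaussian models it has a deterministic form [4], in which an interaction term does the work of the process noise.

The finite-$N$ error of this algorithm was analyzed by Taghvaei and Mehta. Their main result [1, Prop. 2] gives almost sure convergence as $t\to\infty$, mean-squared bounds for each $t$ as $N\to\infty$, and explicit constants in dimension one. Its proof has three components:

- the filter stability theorem of Ocone and Pardoux [5];
- a Lipschitz estimate for a closed-form solution of the Riccati equation;
- an estimate for the two-time transition matrix of the filter.

The scalar and vector cases are treated separately. The vector constants are suprema over the initial covariance, and their finiteness is not verified.

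A second proof appears in [2, Prop. 2]. It also builds on filter stability theory. It gives every rate strictly below the limiting one, with constants that depend on the prior, and it tracks the scaling with dimension. That scaling is not part of the theorem of [1] and is not pursued here.

**Contributions of this paper:** A simpler proof of [1, Prop. 2] is given under the original assumptions (Prop. 1). There are two simplifications.

**(A) Factorization of the errors.** The transition matrix from time $0$ factors out of both errors. What remains is the initial sampling error and one $L^2$-bounded martingale. No two-time transition matrix has to be estimated, and the almost sure and mean-squared statements follow from the same formula.

**(B) Comparison with the zero initial covariance.** Every transition matrix is controlled by that of the filter started from zero covariance. The latter is bounded by a one-line identity involving the dual algebraic Riccati equation. Convergence of the Riccati flow is therefore not needed as an input.

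The resulting bounds hold for every $N>d$, where $d$ is the state dimension. For $N\ge d+9$ their constants do not depend on the prior. For $d>1$ the constants can grow polynomially in $t$, and Prop. 2 shows that this growth cannot be removed.

The closest work on the Riccati side is that of Bishop and Del Moral [6]. They compare with the stationary filter and obtain a bound like the second one in Lemma 1. Their argument assumes controllability and observability, and uses inverse Gramians and the negative definite equilibrium. Explicit formulae centered at the stationary solution also appear in [10].

No novelty is claimed for the individual identities used below. The difference formula (7) is classical; cf. [6]. Formulae (11) and (14) are change-of-initial-condition formulae of the kind developed by Lainiotis [7] and by Ljung and Kailath [8]. The monotonicity argument following (14) has a discrete-time counterpart in [11, Lemma 2.4]. The stationary case of (16) is commonly attributed to Bucy [9], and the dual equation also underlies the ground-state transforms in [12], [13]. The contribution lies in combining these identities into a short and complete proof.

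**Notation:** The Euclidean, spectral and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\preceq$ is the semidefinite order, and $I$ is the identity matrix. The main variables are listed below.

| System | Mean | Covariance | Transition matrix |
|---|---|---|---|
| Kalman filter | $m_t$ | $\Sigma_t$ | $\Phi_t$ |
| Finite-$N$ FPF | $m^{(N)}_t$ | $\Sigma^{(N)}_t$ | $\Phi^{(N)}_t$ |
| Arbitrary Riccati solution | | $P_t$ | $\Psi_t$ |
| Riccati solution started at zero | | $\Pi_t$ | $\Gamma_t$ |

Sec. II sets up the problem and states the key lemma. Sec. III contains the error bounds. Proofs are collected in the Appendix.

## II. Problem formulation and background

The signal $X_t\in\mathbb R^d$ and the observation $Z_t\in\mathbb R^m$ satisfy
$$
\mathrm dX_t=AX_t\,\mathrm dt+\sigma_B\,\mathrm dB_t,\qquad \mathrm dZ_t=CX_t\,\mathrm dt+\mathrm dW_t. \tag{1}
$$
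Here $B$ and $W$ are standard Wiener processes, $X_0\sim\mathcal N(m_0,\Sigma_0)$, and the three are independent. Put $Q:=\sigma_B\sigma_B^\top$, $S:=C^\top C$ and
$$\operatorname{Ricc}(P):=AP+PA^\top+Q-PSP.$$
The conditional mean and covariance solve the Kalman–Bucy equations
$$
\mathrm dm_t=Am_t\,\mathrm dt+\Sigma_tC^\top(\mathrm dZ_t-Cm_t\,\mathrm dt),\qquad \dot\Sigma_t=\operatorname{Ricc}(\Sigma_t). \tag{2}
$$

**Finite-$N$ deterministic FPF:** The initial particles $X_0^1,\dots,X_0^N$ are i.i.d. $\mathcal N(m_0,\Sigma_0)$ and independent of $(X_0,B,W)$. They evolve by
$$
\begin{aligned}
\mathrm dX^i_t&=Am^{(N)}_t\mathrm dt+\Sigma^{(N)}_tC^\top(\mathrm dZ_t-Cm^{(N)}_t\mathrm dt)+G^{(N)}_t(X^i_t-m^{(N)}_t)\,\mathrm dt,\\
G^{(N)}_t&:=A-\tfrac12\Sigma^{(N)}_tS+\big(\tfrac12Q+\Omega_t\big)(\Sigma^{(N)}_t)^{-1},
\end{aligned}\tag{3}
$$
where $\Omega_t$ is any skew-symmetric matrix (adapted and locally bounded in $t$), and
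$$
m^{(N)}_t:=\frac1N\sum_{i=1}^N X^i_t,\qquad \Sigma^{(N)}_t:=\frac1{N-1}\sum_{i=1}^N(X^i_t-m^{(N)}_t)(X^i_t-m^{(N)}_t)^\top. \tag{4}
$$

The assumptions are those of [1].

**Assumption (I):** $(A,C)$ is detectable and $(A,\sigma_B)$ is stabilizable.

**Assumption (II):** $\Sigma^{(N)}_0$ is almost surely invertible. Equivalently, $\Sigma_0\succ0$ and $N>d$.

Besides elementary probability and stochastic calculus, three textbook facts are used.

**(F1)** [14] Under Assumption (I), the equation $\operatorname{Ricc}(P)=0$ has a unique solution $\Sigma_\infty\succeq0$, and $F:=A-\Sigma_\infty S$ is Hurwitz. Since Assumption (I) is self-dual, there is also a unique $Y\succeq0$ with
$$
A^\top Y+YA+S-YQY=0. \tag{5}
$$
Neither $\Sigma_\infty$ nor $Y$ need be invertible.

**(F2)** [15, Lemma 5.6] The innovation $\nu_t:=Z_t-\int_0^tCm_s\,\mathrm ds$ is a standard Wiener process.

**(F3)** [16, Thms. 3.1.2 and 3.2.12] Let $u$ and $U$ be the sample mean and covariance, normalized as in (4), of $N>d$ i.i.d. $\mathcal N(0,I)$ vectors. Then:

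- $u\sim\mathcal N(0,I/N)$;
- $U$ has the law of $\frac1{N-1}\sum_{j=1}^{N-1}\eta_j\eta_j^\top$, with $\eta_j$ i.i.d. $\mathcal N(0,I)$;
- $(N-1)/(U^{-1})_{ii}\sim\chi^2_{N-d}$ for each $i$.

### A. Stability of the Kalman filter

A *Riccati solution* is a solution of $\dot P_t=\operatorname{Ricc}(P_t)$ with $P_0\succeq0$. Its *transition matrix* is the invertible matrix defined by
$$
\dot\Psi_t=(A-P_tS)\Psi_t,\qquad\Psi_0=I. \tag{6}
$$
The difference $D=P-\tilde P$ of two Riccati solutions satisfies the linear equation $\dot D=(A-PS)D+D(A-\tilde PS)^\top$. Hence
$$
P_t-\tilde P_t=\Psi_t(P_0-\tilde P_0)\tilde\Psi_t^\top. \tag{7}
$$

Let $-\lambda_0<0$ be the largest real part of an eigenvalue of $F$. Let $r$ be the size of the largest Jordan block among the eigenvalues with that real part. In particular, $r=1$ whenever $F$ is diagonalizable. With $H:=A-QY$, define
$$
\rho_t:=(1+\|\Sigma_\infty\|\,\|Y\|)\,\|e^{Ht}\|,\qquad g_t:=\|C\|^2\int_0^t\rho_s^2\,\mathrm ds. \tag{8}
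$$
These functions depend only on the model $(A,C,\sigma_B)$. The following lemma, proved in Appendix B, is the only stability estimate required.

**Lemma 1.** *Under Assumption (I):*

*(i) There is a constant $b$, depending only on the model, such that $\rho_t\le b(1+t)^{r-1}e^{-\lambda_0t}$. In particular, $g_\infty<\infty$.*

*(ii) For every Riccati solution and every factorization $P_0=VV^\top$,*
$$
\|\Psi_tV\|\le\rho_t\|V\|,\qquad\|\Psi_t\|\le\rho_t\,(1+g_\infty\|P_0\|). \tag{9}
$$

## III. Analysis of empirical mean and covariance

### A. Evolution equations

As observed in [1], the empirical moments solve the Kalman–Bucy equations:
$$
\mathrm dm^{(N)}_t=Am^{(N)}_t\mathrm dt+\Sigma^{(N)}_tC^\top(\mathrm dZ_t-Cm^{(N)}_t\mathrm dt),\qquad\dot\Sigma^{(N)}_t=\operatorname{Ricc}(\Sigma^{(N)}_t). \tag{10}
$$
Let $\Phi_t$ and $\Phi^{(N)}_t$ be the transition matrices of $\Sigma_t$ and $\Sigma^{(N)}_t$. The errors $\delta m_t:=m^{(N)}_t-m_t$ and $\delta\Sigma_t:=\Sigma^{(N)}_t-\Sigma_t$ factor as
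$$
\delta m_t=\Phi^{(N)}_t\Big(\delta m_0+\delta\Sigma_0\int_0^t\Phi_s^\top C^\top\mathrm d\nu_s\Big),\qquad
\delta\Sigma_t=\Phi^{(N)}_t\,\delta\Sigma_0\,\Phi_t^\top. \tag{11}
$$
Both (10) and (11) are derived in Appendix A.

### B. Error analysis

Write $\mu_p:=\mathsf E|X_0-m_0|^p$ and $\beta_t:=e^{2\lambda_0t}\rho_t^2$. The main result is proved in Appendix C.

**Proposition 1.** *Under Assumptions (I) and (II), the FPF (3) and the Kalman filter (2) satisfy the following.*

*(i) Convergence: For every $N>d$ and $\lambda\in(0,\lambda_0)$, almost surely,*
$$
\lim_{t\to\infty}e^{\lambda t}|m^{(N)}_t-m_t|=0,\qquad\lim_{t\to\infty}e^{2\lambda t}\|\Sigma^{(N)}_t-\Sigma_t\|_F=0.
$$

*(ii) Mean-squared error: For every $t\ge0$ and $N>d$,*
$$
\mathsf E|m^{(N)}_t-m_t|^2\le\frac{(c_1\mu_2+c_2\mu_4)\,e^{-2\lambda_0t}}N,\qquad
\mathsf E\|\Sigma^{(N)}_t-\Sigma_t\|_F^2\le\frac{c_3\mu_4\,e^{-4\lambda_0t}}N, \tag{12}
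$$
*where*
$$c_1=a\beta_t,\qquad c_2=a\beta_tg_t,\qquad c_3=a\beta_t^2,$$
*and $a$ is independent of $t$ and $N$. On the range $N\ge d+9$, the constant $a$ can be chosen to depend on $d$ alone.*

*(iii) Scalar constants: If $d=1$ and $N\ge3$, then (12) holds with*
$$
c_1=\beta,\qquad c_2=\frac{S}{2\lambda_0}\beta^2(1-e^{-2\lambda_0t}),\qquad c_3=\beta^2, \tag{13}
$$
*where $\lambda_0=(A^2+QS)^{1/2}$ and $\beta=\big(\frac{2\lambda_0}{\lambda_0-A}\big)^2\ge1$.*

**Remark 1 (Relation to the original statement).** In [1], the bounds (12) are asserted for each $t$ as $N\to\infty$, so the ranges of $N$ above cover that statement. Since $e^{|\log\beta|}=\beta$, the constants $c_1$ and $c_3$ in (13) are those of [1]. The constant $c_2$ is smaller by a factor $\beta$.

The statement in [1] does not say how the constants may vary with $t$, and its scalar $c_2$ does vary with $t$. Lemma 1 gives $\beta_t\le b^2(1+t)^{2r-2}$. The next result, proved in Appendix D, shows that this order is exact. It is not used in the proof of Prop. 1.

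**Proposition 2.** *Under Assumptions (I) and (II), there is a constant $c>0$, depending on the model and on $\Sigma_0$, such that for every $t\ge0$,*
$$
\begin{aligned}
\liminf_{N\to\infty}N\,\mathsf E|m^{(N)}_t-m_t|^2&\ge c\,(1+t)^{2r-2}e^{-2\lambda_0t},\\
\liminf_{N\to\infty}N\,\mathsf E\|\Sigma^{(N)}_t-\Sigma_t\|_F^2&\ge c\,(1+t)^{4r-4}e^{-4\lambda_0t}.
\end{aligned}
$$

**Remark 2 (Uniformity in time).** If $r=1$, then (12) holds with constants independent of $t$. For any $r$, the same is true once $\lambda_0$ is replaced by any $\lambda<\lambda_0$. If $r>1$, both bounds are false at the rate $\lambda_0$ with time-independent constants, so [1, Prop. 2] cannot be read in that way.

The case $r>1$ occurs even for controllable and observable models. Take
$$
C=I,\qquad A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad Q=I-A-A^\top\succ0.
$$
Then $\Sigma_\infty=I$ and $F=A-I$, so $r=2$.

## Appendix

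### A. Derivation of the evolution equations in Sec. III-A

**Riccati solutions are global:** Write
$$\operatorname{Ricc}(P)=(A-\tfrac12PS)P+P(A-\tfrac12PS)^\top+Q.$$
Variation of constants shows that $P_t\succeq0$, and that $P_t\succ0$ if $P_0\succ0$. The inequality $\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}P_t\le2\|A\|\operatorname{Tr}P_t+\operatorname{Tr}Q$ then excludes blow-up.

**Equation (10):** Averaging (3) over $i$ gives the equation for the mean. The deviations $\xi^i_t:=X^i_t-m^{(N)}_t$ then satisfy $\dot\xi^i_t=G^{(N)}_t\xi^i_t$. Since $\Omega_t+\Omega_t^\top=0$,
$$
\dot\Sigma^{(N)}_t=G^{(N)}_t\Sigma^{(N)}_t+\Sigma^{(N)}_t(G^{(N)}_t)^\top=\operatorname{Ricc}(\Sigma^{(N)}_t).
$$
Thus $\Sigma^{(N)}_t$ stays finite and invertible, and (3) is defined for all time.

**Equation (11):** The covariance formula is (7). Subtracting (2) from (10) gives
$$
\mathrm d\,\delta m_t=(A-\Sigma^{(N)}_tS)\,\delta m_t\,\mathrm dt+\delta\Sigma_tC^\top\mathrm d\nu_t.
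$$
The matrix $\Phi^{(N)}_t$ is differentiable in $t$. It depends only on the initial particles, which are independent of $\nu$. The product rule and the covariance formula therefore give
$$
\mathrm d\big[(\Phi^{(N)}_t)^{-1}\delta m_t\big]=(\Phi^{(N)}_t)^{-1}\delta\Sigma_tC^\top\mathrm d\nu_t=\delta\Sigma_0\,\Phi_t^\top C^\top\mathrm d\nu_t,
$$
which integrates to the formula for the mean. ∎

### B. Proof of Lemma 1

Let $\Pi_t$ be the Riccati solution with $\Pi_0=0$, let $\Gamma_t$ be its transition matrix, and put $J_t:=\int_0^t\Gamma_s^\top S\,\Gamma_s\,\mathrm ds\succeq0$.

**Step 1: Reduction to $\Gamma_t$.** By (7), $P_t-\Pi_t=\Psi_tP_0\Gamma_t^\top$. Hence
$$\frac{\mathrm d}{\mathrm dt}(\Psi_t^{-1}\Gamma_t)=\Psi_t^{-1}(P_t-\Pi_t)S\,\Gamma_t=P_0\dot J_t,$$
and so
$$
\Gamma_t=\Psi_t(I+P_0J_t). \tag{14}
$$
Substituting back gives $P_t-\Pi_t=\Psi_t(P_0+P_0J_tP_0)\Psi_t^\top\succeq0$. The choice $P_t\equiv\Sigma_\infty$ shows that $0\preceq\Pi_t\preceq\Sigma_\infty$.

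With $P_0=VV^\top$, formula (14) also gives
$$
\Psi_tV=\Gamma_tV(I+V^\top J_tV)^{-1},\qquad\Psi_t=\Gamma_t-(\Psi_tV)V^\top J_t.
$$
The inverse here has norm at most one, because $V^\top J_tV\succeq0$. Therefore
$$
\|\Psi_tV\|\le\|\Gamma_t\|\,\|V\|,\qquad\|\Psi_t\|\le\|\Gamma_t\|\,(1+\|P_0\|\,\|J_t\|). \tag{15}
$$

**Step 2: The bound on $\Gamma_t$.** Expanding and using (5), one finds for every symmetric $P$ that
$$
\begin{aligned}
(A-PS)(I+PY)-(I+PY)H&=(AP+Q-PSP)Y-P(S+YA-YQY)\\
&=\operatorname{Ricc}(P)\,Y.
\end{aligned}\tag{16}
$$
At $P=\Pi_t$, this says that $(I+\Pi_tY)e^{Ht}$ solves the initial value problem (6) that defines $\Gamma_t$. Thus
$$\Gamma_t=(I+\Pi_tY)e^{Ht}.$$
Since $0\preceq\Pi_t\preceq\Sigma_\infty$, it follows that $\|\Gamma_t\|\le\rho_t$ and $\|J_t\|\le g_t$. Together with (15), this proves (ii).

At $P=\Sigma_\infty$, identity (16) reads $F(I+\Sigma_\infty Y)=(I+\Sigma_\infty Y)H$. The matrix $I+\Sigma_\infty Y$ is invertible, because $\Sigma_\infty Y$ has the same eigenvalues as $Y^{1/2}\Sigma_\infty Y^{1/2}\succeq0$. So $H$ is similar to $F$, and (i) follows from the Jordan form. ∎

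### C. Proof of Prop. 1

Put $L:=\Sigma_0^{1/2}$, $u:=L^{-1}\delta m_0$ and $U:=L^{-1}\Sigma^{(N)}_0L^{-1}$. The pair $(u,U)$ is as in (F3), and (11) becomes
$$
\delta m_t=(\Phi^{(N)}_tL)\big(u+(U-I)M_t\big),\qquad\delta\Sigma_t=(\Phi^{(N)}_tL)(U-I)(\Phi_tL)^\top, \tag{17}
$$
where $M_t:=\int_0^t(C\Phi_sL)^\top\mathrm d\nu_s$.

Apply (9) to $\Sigma_t$ with $V=L$, and to $\Sigma^{(N)}_t$ with $V=LU^{1/2}$. Writing $\Phi^{(N)}_tL=(\Phi^{(N)}_tV)U^{-1/2}$ in the second case, one obtains
$$
\|\Phi_tL\|\le\rho_t\|L\|,\qquad\|\Phi^{(N)}_tL\|\le k\,\rho_t\|L\|, \tag{18}
$$
where
$$
k:=\min\Big\{\big(\|U\|\,\|U^{-1}\|\big)^{1/2},\ 1+g_\infty\|\Sigma_0\|\,\|U\|\Big\}.
$$
The two entries of $k$ come from the two bounds in (9). By (F2) and (18), $M$ is a centered martingale, independent of $(u,U)$, with
$$\mathsf E[M_tM_t^\top]\preceq g_t\|\Sigma_0\|\,I.$$

**Part (i):** Since $g_\infty<\infty$, the martingale $M$ is bounded in $L^2$, so $\sup_t|M_t|<\infty$ almost surely. By (17) and (18), almost surely $|\delta m_t|=O(\rho_t)$ and $\|\delta\Sigma_t\|_F=O(\rho_t^2)$. Lemma 1(i) gives $e^{\lambda t}\rho_t\to0$ for every $\lambda<\lambda_0$.

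**Part (ii):** Insert (18) into (17), square, and average first over $M_t$. The cross term vanishes, leaving
$$
\begin{aligned}
\mathsf E|\delta m_t|^2&\le\rho_t^2\Big(\|\Sigma_0\|\,\mathsf E\big[k^2|u|^2\big]+g_t\|\Sigma_0\|^2\,\mathsf E\big[k^2\|U-I\|_F^2\big]\Big),\\
\mathsf E\|\delta\Sigma_t\|_F^2&\le\rho_t^4\,\|\Sigma_0\|^2\,\mathsf E\big[k^2\|U-I\|_F^2\big].
\end{aligned}
$$
Projecting $X_0-m_0$ on a top eigenvector of $\Sigma_0$ shows that $\|\Sigma_0\|\le\mu_2$ and $3\|\Sigma_0\|^2\le\mu_4$. Hence (12) holds for any $a$ such that
$$
\mathsf E\big[k^2|u|^2\big]\le\frac aN,\qquad\mathsf E\big[k^2\|U-I\|_F^2\big]\le\frac{3a}N. \tag{19}
$$

By (F3), each entry of $u$ or $U-I$ is distributed as an average of at least $N-1$ centered i.i.d. variables with a fixed finite fourth moment. So $\mathsf E|u|^4$ and $\mathsf E\|U-I\|_F^4$ are $O(N^{-2})$, and $\mathsf E\|U\|^4=O(1)$, with constants depending only on $d$. By the Cauchy–Schwarz inequality, (19) follows from a bound on $\mathsf E k^4$ that is uniform in $N$. The second entry of $k$ supplies such a bound for all $N>d$.

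For $N\ge d+9$, use the first entry instead, which gives $\mathsf Ek^4\le(\mathsf E\|U\|^4\,\mathsf E\|U^{-1}\|^4)^{1/2}$. The chi-squared law in (F3) yields
$$
\mathsf E\|U^{-1}\|^4\le\mathsf E(\operatorname{Tr}U^{-1})^4\le d^4\prod_{j=1}^4\frac{N-1}{N-d-2j}\le d^4(d+8)^4.
$$
On this range, therefore, $a$ can be chosen to depend only on $d$.

**Part (iii):** For $d=1$ one has $k=1$, $\mathsf Eu^2=1/N$ and $\mathsf E(U-1)^2=2/(N-1)$. So (19) holds with $a=1$ when $N\ge3$.

It remains to evaluate (8). Put $\ell:=(A^2+QS)^{1/2}$. Assumption (I) forces $QS>0$ when $A\ge0$, so $\ell>A$ in all cases. Using $QS=(\ell-A)(\ell+A)$, one checks that
$$
\Sigma_\infty=\frac Q{\ell-A},\qquad Y=\frac S{\ell-A},\qquad F=H=-\ell,\qquad1+\Sigma_\infty Y=\frac{2\ell}{\ell-A}.
$$
Thus $\lambda_0=\ell$, $\beta_t\equiv\beta\ge1$ and $g_t=\frac{S\beta}{2\lambda_0}(1-e^{-2\lambda_0t})$, which gives (13). ∎

### D. Proof of Prop. 2

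Fix $t$, and choose a unit vector $x$ such that $v:=(\Phi_tL)^\top x$ has length $\|\Phi_tL\|$. Put $v_N:=(\Phi^{(N)}_tL)^\top x$. By (17), and because $M_t$ is centered and independent of the initial particles,
$$
\mathsf E|\delta m_t|^2\ge\mathsf E(v_N^\top u)^2,\qquad\mathsf E\|\delta\Sigma_t\|_F^2\ge\mathsf E\big(v_N^\top(U-I)v\big)^2.
$$
By (14), $\Phi^{(N)}_t=\Gamma_t(I+\Sigma^{(N)}_0J_t)^{-1}$, so $v_N\to v$ in probability as $N\to\infty$. The central limit theorem and Slutsky's lemma give
$$
\sqrt N\,v_N^\top u\Rightarrow\mathcal N(0,|v|^2),\qquad\sqrt N\,v_N^\top(U-I)v\Rightarrow\mathcal N(0,2|v|^4).
$$
By Fatou's lemma for convergence in law, the two lower limits in Prop. 2 are at least $|v|^2$ and $2|v|^4$, respectively.

To bound $|v|$ from below, apply (15) to $P_t\equiv\Sigma_\infty$, whose transition matrix is $e^{Ft}$, and apply (14) to $P_t=\Sigma_t$. This gives
$$
\|e^{Ft}\|\le(1+g_\infty\|\Sigma_\infty\|)\,\|\Gamma_t\|\le(1+g_\infty\|\Sigma_\infty\|)(1+g_\infty\|\Sigma_0\|)\,\|L^{-1}\|\,|v|.
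$$
By the Jordan form, $\|e^{Ft}\|$ is at least a positive constant times $(1+t)^{r-1}e^{-\lambda_0t}$ for all $t\ge0$. Both bounds follow. ∎
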